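\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}

\title{Asymptotic equivalence of density estimation\\ and Gaussian white noise under optional stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent observations from an unknown density on $[0,1]$ that is bounded away from zero and lies in a H\"older ball of order $s\in(1/2,1]$. It is shown that the whole infinite sequence can be turned into a sequence of Gaussian white noise observations, and conversely, in such a way that for every $t\ge n$, the first $t$ outputs require only the first $t$ inputs. The total variation error is $O(n^{-(2s-1)/(4s+2)})$, which is known to be the optimal order even for a single sample of size $n$. Nussbaum's equivalence theorem thus extends, with no loss in smoothness, rate or sample size, to all sequential procedures with bounded loss that begin by taking $n$ observations. For an urn with $d+1$ colours whose probabilities are all of order $1/d$, the corresponding error is $O(d/\sqrt n)$. The proof combines Skorokhod embeddings on a binary tree with a feedback control of their clocks.

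\medskip\noindent
\textbf{Keywords:} Comparison of experiments, density estimation, inverse sampling, Le\,Cam distance, sequential analysis, Skorokhod embedding, white noise.
\end{abstract}

\section{Introduction}\label{sec:1}

Suppose that balls are drawn with replacement from an urn in which colours $0,\dots,d$ have unknown proportions $p_0,\dots,p_d$. If drawing ends after a preset number $n$ of trials, the counts are multinomial. If it ends at the $r$th appearance of colour $0$, a plan known as inverse sampling, the other counts are negative multinomial. Both experiments are close to Gaussian ones in Le\,Cam's sense. For the first plan, this was quantified by Carter \cite{Carter}, whose bound was sharpened to order $d/\sqrt n$ by Ouimet \cite{Ouimet}. For the second, Genest and Ouimet \cite{GO} obtained a bound of order $r^{-1/2}$ from a local expansion of the probability mass function. Such arguments treat one plan at a time, and they are unavailable for a general stopping rule.

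These comparisons owe much of their interest to a theorem of Nussbaum \cite{Nussbaum}. It states that $n$ observations from a density $f$ on $[0,1]$ are asymptotically equivalent to the signal $2\sqrt f$ observed in white noise of level $n^{-1/2}$, provided that $f$ is bounded away from zero and H\"older of order $s>1/2$. The result fails when $s=1/2$ \cite{BZ}. Explicit Markov kernels were given in \cite{BCLZ}, and the exact rate was found by Ray and Schmidt-Hieber \cite{RSH}. In all these works, the sample size does not depend on the observed values, and the kernels may inspect the whole sample before returning anything. They therefore say nothing about a statistician who uses the data to decide when to stop.

For sequential problems, Greenshtein \cite{Greenshtein} developed a theory of comparison with zero deficiency, and Li and Liu \cite{LiLiu} recently ranked experiments with finitely many parameter values. Gaussian approximations are also available \cite{LeCam,HP,Adusumilli}, but they are local, in that they concern contiguous alternatives to a fixed distribution. There appears to be no sequential version of Nussbaum's theorem.

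This note provides one. The key is to approximate the stream of observations itself, by a single kernel that serves all stopping rules at once. Proposition~\ref{prop:1} constructs such a kernel, in both directions, for a finite stretch of data and relative to a reference density. Proposition~\ref{prop:2} deduces a bound of order $d/\sqrt n$ for an urn with comparable proportions, over an infinite horizon and from time $n$ onwards. Proposition~\ref{prop:3}, the main result, does the same for Nussbaum's class of densities, at the optimal rate. Corollaries~\ref{cor:1} and~\ref{cor:2} spell out the consequences for sequential procedures and for inverse sampling. Section~\ref{sec:2} contains the statements and Section~\ref{sec:3} discusses them. The proofs occupy Appendix~A, with three auxiliary lemmas in Appendix~B.

Throughout, $\|\PP-\QQ\|=\sup_A|\PP(A)-\QQ(A)|$, and $\KL$ stands for the Kullback--Leibler divergence. The sample space $\mathcal X$ is either $[0,1]$ or $\{0,\dots,d\}$. Densities, the norms $\|\cdot\|_q$ and the inner product refer to the uniform probability measure on $\mathcal X$. Given a density $f$, let $\PP_f$ be the associated distribution, and let $\QQ_f$ be the law of
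\[
Z(\phi)=2\langle\sqrt f,\phi\rangle+W(\phi),\qquad \phi\in L^2(\mathcal X),
\]
where $W$ is a standard white noise. One may identify $Z$ with its coordinates in any orthonormal basis. The average of $n$ independent copies of $Z$ is sufficient for them, and on $[0,1]$ it is Nussbaum's white noise observation. For the urn, one has $f(i)=(d+1)p_i$, and $\QQ_f$ amounts to the normal distribution on $\R^{d+1}$ with mean $2(\sqrt{p_0},\dots,\sqrt{p_d})$ and identity covariance matrix.

\section{Main results}\label{sec:2}

The first result is expressed in terms of a binary tree of subsets of $\mathcal X$. The root is $\mathcal X$, and each node $I$ is split into two children $I^+$ and $I^-$. On $[0,1]$, the nodes are the dyadic intervals. On $\{0,\dots,d\}$, sets are split as evenly as possible until singletons are reached; singletons are not counted as nodes.

Given a positive reference density $f_0$, write $\PP_0=\PP_{f_0}$, let $\|\cdot\|_{q,0}$ be the norm of $L^q(\PP_0)$, and set
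\[
w_I=\PP_0(I),\quad \pi_I=\frac{\PP_0(I^+)}{w_I},\quad
\alpha_I^+=\sqrt{\frac{1-\pi_I}{\pi_I}},\quad \alpha_I^-=-\sqrt{\frac{\pi_I}{1-\pi_I}},\quad
h_I=\alpha_I^+\ind_{I^+}+\alpha_I^-\ind_{I^-}.
\]
The functions $1$ and $h_I/\sqrt{w_I}$ form an orthonormal basis of $L^2(\PP_0)$. For a density $f$ with $f/f_0$ bounded, define $\gamma$ and its coefficients $\theta_I$ by
\[
\gamma=f/f_0-1=\sum_I\theta_Ih_I .
\]

\begin{proposition}\label{prop:1}
Let $\beta\ge2$ and suppose that $\pi_I\in[1/\beta,1-1/\beta]$ for all nodes $I$. Let $N,N',\ell\in\N$ satisfy $\ell\le N$ and $\lambda=(N'-\ell)/N\in[1/2,1]$. There exists a Markov kernel, depending only on $\beta,f_0,N,N',\ell$, that maps $N'$ inputs to $N$ outputs and has the following properties.
\begin{itemize}
\item[(a)] For each $t$, the first $t$ outputs are generated from the first $\min(\ell+t,N')$ inputs.
\item[(b)] If $1/\beta\le f/f_0\le\beta$ and the inputs have law $\QQ_f^{N'}$, then the squared total variation distance between the law of the outputs and $\PP_f^N$ is at most
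\begin{equation}\label{eq:1}
C_\beta\bigg\{N\|\gamma\|_{4,0}^4+N(1-\lambda)^2\|\gamma\|_{2,0}^2+\sum_I\theta_I^2\ln\Big(2+\frac{N}{\ell^2w_I}\Big)\bigg\},
\end{equation}
where $C_\beta$ depends only on $\beta$.
\end{itemize}
The same statement holds with $\PP_f$ and $\QQ_f$ interchanged.
\end{proposition}

Next, given a class $\Theta$ of densities, consider the experiments $\mathscr P=\{\PP_f^{\N}:f\in\Theta\}$ and $\mathscr Q=\{\QQ_f^{\N}:f\in\Theta\}$, in which an infinite sequence of independent observations is made. Call a Markov kernel between sequences \emph{$n$-causal} if, for every $t\in\N$, its $t$th output is a measurable function of the first $\max(t,n)$ inputs and of an independent auxiliary random element, common to all $t$, whose law does not involve $f$. Define
\[
\delta_n(\mathscr P,\mathscr Q)=\inf_{T}\sup_{f\in\Theta}\big\|T\PP_f^{\N}-\QQ_f^{\N}\big\|,
\qquad
\Delta_n(\mathscr P,\mathscr Q)=\max\{\delta_n(\mathscr P,\mathscr Q),\delta_n(\mathscr Q,\mathscr P)\},
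\]
where the infimum is over all $n$-causal kernels $T$. The total variation norm here bears on the entire infinite sequence.

\begin{proposition}\label{prop:2}
Let $b\in(0,1]$, and let $\Theta$ consist of all urns such that $b\le(d+1)p_i\le1/b$ for $i\in\{0,\dots,d\}$. There exists a constant $C_b$, depending only on $b$, such that for all $d,n\in\N$,
\[
\Delta_n(\mathscr P,\mathscr Q)\le C_b\,d/\sqrt n .
\]
\end{proposition}

\begin{proposition}\label{prop:3}
Let $s\in(1/2,1]$, $M\in(0,\infty)$ and $b\in(0,1)$. Let $\Theta$ consist of all densities $f$ on $[0,1]$ such that $f\ge b$ and $|f(x)-f(y)|\le M|x-y|^s$ for all $x,y\in[0,1]$. There exists a constant $C_{s,M,b}$, depending only on $s,M,b$, such that for all $n\in\N$,
\[
\Delta_n(\mathscr P,\mathscr Q)\le C_{s,M,b}\;n^{-(2s-1)/(4s+2)} .
\]
\end{proposition}

\begin{remark}\label{rem:1}
By keeping only the first $n$ outputs, one sees that $\Delta_n(\mathscr P,\mathscr Q)$ is at least the ordinary Le\,Cam distance between $\{\PP_f^n\}$ and $\{\QQ_f^n\}$. Ray and Schmidt-Hieber \cite{RSH} proved that for H\"older balls of order $s\in(1/2,1]$ of densities bounded away from zero, the square of the latter distance is of exact order $n^{(1-2s)/(2s+1)}$. The rate in Proposition~\ref{prop:3} is therefore optimal. By \cite{BZ}, the condition $s>1/2$ cannot be relaxed to $s\ge1/2$.
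\end{remark}

Finally, a \emph{sequential procedure starting at time $n$} is a sequence of decisions $(A_t)_{t\ge n}$, with values in standard Borel spaces, such that $A_t$ depends only on the first $t$ observations and on an independent randomization.

\begin{corollary}\label{cor:1}
In the setting of Proposition~\ref{prop:2} or~\ref{prop:3}, let $\varepsilon_n$ be the upper bound stated there. For every sequential procedure starting at time $n$ in one of the experiments $\mathscr P$ and $\mathscr Q$, there is one in the other experiment such that, for all $f\in\Theta$, the laws of the two sequences of decisions are within $\varepsilon_n$ in total variation. In particular, the following statements hold in both directions.
\begin{itemize}
\item[(i)] For every stopping time $\tau\ge n$, bounded or not, and every terminal decision $A$, there is a pair $(\tau',A')$ in the other experiment whose law is within $\varepsilon_n$ of that of $(\tau,A)$ for all $f\in\Theta$.
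\item[(ii)] Confidence sets with coverage $1-\alpha$ simultaneously for all $t\ge n$ yield confidence sets with simultaneous coverage at least $1-\alpha-\varepsilon_n$, whose joint law is within $\varepsilon_n$ of the original one.
\end{itemize}
Moreover, suppose that $J$ populations with densities in $\Theta$ are sampled $n$ times each, and then according to any adaptive allocation and stopping rule. The same conclusion holds for the joint law of the allocations and decisions, with $J\varepsilon_n$ in place of $\varepsilon_n$.
\end{corollary}

\begin{corollary}\label{cor:2}
In the setting of Proposition~\ref{prop:2}, let $\tau$ be the time of the $r$th appearance of colour $0$, and let $\bb K$ be the negative multinomial vector of the other counts at that time. There are a randomized, possibly infinite, stopping time $\tau'$ for the Gaussian sequence and a randomized statistic $\bb K'$ of its first $\tau'$ terms such that the laws of $(\tau',\bb K')$ and $(\tau,\bb K)$ are within $C_b\sqrt{d/r}$ in total variation on $\Theta$, where $C_b$ depends only on $b$.
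\end{corollary}

\section{Discussion}\label{sec:3}

The purpose of asymptotic equivalence is to solve a problem in the Gaussian model and carry the solution over. Corollary~\ref{cor:1} makes this possible for sequential tests, sequential estimators, confidence sequences and adaptive allocation rules, uniformly over a nonparametric class. Lower bounds transfer as well, because the comparison goes both ways. By Remark~\ref{rem:1}, the requirement that nothing be anticipated over an infinite horizon costs only a constant factor.

Some ingredients of the proof are borrowed. Splitting a sample along a binary tree is the approach of \cite{Carter,BCLZ}, and the localization by two half-samples is taken from \cite{Nussbaum}. Multiscale Skorokhod embeddings were used for asymptotic equivalence, in autoregression and under stronger smoothness assumptions, by Grama and Neumann \cite{GN}.

The new ingredient is the control of the clocks. An embedding processes the data in their order of arrival, but each node of the tree consumes its Brownian motion at a random pace, and it may call for data that have not yet been observed. Here, each node keeps a reserve and protects it by Brownian scaling, with a strength roughly inversely proportional to the size of the reserve. A relative change $u$ in the pace alters the drift by a relative amount of order $u$, so its cost in divergence is only of order $u^2$. This is what preserves the threshold $s>1/2$. The reserve follows Lindley's queueing recursion \cite{Lindley}, and it is analysed with a logarithmic Lyapunov function in the manner of Lamperti \cite{Lamperti}.

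Three limitations should be kept in mind. First, an initial sample is unavoidable, as $\Delta_n$ dominates the fixed-sample distance at time $n$. Second, total variation bounds transfer bounded losses, so an unbounded sampling cost must be truncated or controlled separately. Third, Corollary~\ref{cor:1} matches procedures. It shows that each stopped experiment is approximately a randomization of a stopped experiment of the other kind with nearly the same sample size distribution, but not that these two particular stopped experiments are close in both directions.

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
In this proof, $C$ denotes constants that depend only on $\beta$. The nodes are listed in order of depth, so that ancestors come first. Let $\gamma_I=\PP_f(I)/w_I-1$ be the $\PP_0$-mean of $\gamma$ on $I$, and put
\[
\kappa_I=|\gamma_I|+|\theta_I|+1-\lambda\le C,\qquad
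\mathcal E_I=Nw_I\theta_I^2\kappa_I^2+\theta_I^2\ln\{2+N/(\ell^2w_I)\}.
\]

\emph{Step 1: Preliminaries.} The means of $\gamma$ on the children of $I$ are the two values taken on $I$ by $\gamma_I+\theta_Ih_I$. For all $x,y\in\R$, one has
\[
(x+y)^4-x^4\ge4x^3y+(x^2y^2+y^4)/4 .
\]
Take $x=\gamma_I$ and $y=\theta_Ih_I$, integrate over $I$ with respect to $\PP_0$, and sum over the nodes up to a given depth. The left-hand side telescopes, and by Jensen's inequality its sum is at most $\|\gamma\|_{4,0}^4$. The means of $h_I$, $h_I^2$ and $h_I^4$ on $I$ are $0$, $1$ and at least $1$, respectively. Hence
\begin{equation}\label{eq:2}
\sum_Iw_I(\gamma_I^2\theta_I^2+\theta_I^4)\le4\|\gamma\|_{4,0}^4 .
\end{equation}
As $\sum_Iw_I\theta_I^2=\|\gamma\|_{2,0}^2$, it follows that $\sum_I\mathcal E_I$ is bounded by an expression of the form \eqref{eq:1}.

Next, let $\QQ_f^\circ$ be the law obtained from $\QQ_f$ by replacing the signal $2\sqrt f$ by $(2+\gamma)\sqrt{f_0}$. The two signals differ by $(\sqrt{1+\gamma}-1)^2\sqrt{f_0}$, so that
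\begin{equation}\label{eq:3}
\KL(\QQ_f\,\|\,\QQ_f^\circ)\le\|\gamma\|_{4,0}^4/2 .
\end{equation}
Given that $N'\le2N$, Pinsker's inequality allows one to work with $\QQ_f^\circ$ instead of $\QQ_f$.

Let $Z_1,Z_2,\dots$ be independent with law $\QQ_f^\circ$. The coordinates $Z_t(\sqrt{f_0})$ are $\mathcal N(2,1)$, whatever $f$, and they are independent of the other coordinates. They can thus be discarded or generated at will. For each node $I$, set
\[
B_I(w_It)=\sum_{i=1}^tZ_i(\sqrt{f_0}\,h_I),\qquad t\in\{0,1,\dots\},
\]
and interpolate with independent Brownian bridges. The $B_I$ are then independent Brownian motions with unit variance and drifts $\theta_I$. Conversely, their increments over $[w_I(t-1),w_It]$, together with $Z_t(\sqrt{f_0})$, determine $Z_t$.

\emph{Step 2: An ideal sampling scheme.} A \emph{passage} at node $I$ is a continuous path started at $0$ and stopped when it leaves $(\alpha_I^-,\alpha_I^+)$. Its \emph{side} is $+$ or $-$, according to the endpoint reached. One has
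\[
\frac{\PP_f(I^+)}{\PP_f(I)}=\pi_I+\sqrt{\pi_I(1-\pi_I)}\,\frac{\theta_I}{1+\gamma_I}\in[\beta^{-3},1-\beta^{-3}].
\]
By Lemma~\ref{lem:A} in Appendix~B, there is a unique drift $\mu_I$ for which a Brownian passage has side $+$ with this probability, and $|\mu_I|\le C$. If $T$ is the duration of this passage, the same lemma gives $\mu_I\EE(T)=\theta_I/(1+\gamma_I)$, and therefore
\begin{equation}\label{eq:4}
|\mu_I|\le C|\theta_I|,\qquad|\EE(T)-1|\le C|\theta_I|,\qquad|\mu_I-\theta_I|\le C|\theta_I|\kappa_I .
\end{equation}

In the \emph{ideal scheme}, each node $I$ carries a sequence of Brownian passages with drift $\mu_I$, all passages being independent. To produce an observation, start from the root. At each node reached, take the first unused passage and move to the child indicated by its side. The descent determines a point of $\mathcal X$, and repeating it yields independent observations with law $\PP_f$.

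When a node $I$ is under consideration, let $T_k$ be the duration of its $k$th passage. Let $V_k$ be the index of the observation that visits $I$ for the $k$th time, with $V_0=0$, and put $G_k=w_I(V_k-V_{k-1})$. The $V_k$ are determined by the passages at the strict ancestors of $I$. In the ideal scheme, they are thus independent of the passages at $I$, and the gaps $V_k-V_{k-1}$ are independent and geometric with mean $1/\PP_f(I)$. Consequently,
\begin{equation}\label{eq:5}
\EE(G_k)=1/(1+\gamma_I),\qquad\EE(G_k^3)+\EE(T_k^3)\le C .
\end{equation}

Both constructions below involve a reserve $D_k$ and the control $u_k=u(D_k)\in(0,1/2]$ of Lemma~\ref{lem:B}. The third moment bound $C_0$ required by that lemma follows from \eqref{eq:5} for any control with values in $[0,1/2]$. The function $u$ can therefore be fixed in terms of $\beta$ alone. In both cases, the lemma will be applied under the ideal scheme, with $\kappa=C\kappa_I$, $D_1\ge w_I\ell$, and a number $\nu$ of rounds such that $\EE(\nu)\le1+2\beta Nw_I$. It then gives
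\begin{equation}\label{eq:6}
\theta_I^2\;\EE\sum_{k=1}^{\nu}\big\{u_k^2+(\xi_k-D_k)_+\big\}\le C\mathcal E_I .
\end{equation}

\emph{Step 3: From Gaussian observations to a sample.} The outputs are produced by the descent of Step~2, with passages built as follows. While output $t$ is being produced, $B_I$ is declared available up to time $w_I(\ell+\lambda t)$. This ensures property~(a), as $\lceil\ell+\lambda t\rceil\le\min(\ell+t,N')$.

At the $k$th visit to $I$, suppose that $B_I$ has been read up to time $c$. Let $D_k$ be the length of the available part that is still unread. Run the path
\[
v\longmapsto\frac{B_I\{c+(1-u_k)v\}-B_I(c)}{\sqrt{1-u_k}}
\]
until it leaves $(\alpha_I^-,\alpha_I^+)$. If the available part runs out first, complete the passage with an auxiliary driftless Brownian motion. One has $D_1=w_I\ell+\lambda G_1$ and
\begin{equation}\label{eq:7}
D_{k+1}=(D_k-\xi_k)_++\eta_k,\qquad\xi_k=(1-u_k)T_k,\quad\eta_k=\lambda G_{k+1}.
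\end{equation}
Node $I$ is visited $\nu=\#\{k\ge1:V_k\le N\}$ times.

Condition on the passages at the nodes listed before $I$, and on the first $k-1$ passages at $I$. By the strong Markov property and Brownian scaling, the $k$th passage is then that of a Brownian motion with time-dependent drift
\[
a_k(v)=\theta_I\sqrt{1-u_k}\;\ind_{\{(1-u_k)v<D_k\}} .
\]
In the ideal scheme, this drift is $\mu_I$. By the chain rule and Girsanov's theorem, the divergence of the ideal law of all passages used from their actual law is
\begin{equation}\label{eq:8}
\frac12\sum_I\EE\sum_{k=1}^{\nu}\int_0^{T_k}\{\mu_I-a_k(v)\}^2\,\rd v .
\end{equation}
Here, the expectation is taken under the ideal scheme, in which $D_k$ is defined by \eqref{eq:7}. For the infinite tree, \eqref{eq:8} is obtained as the increasing limit over initial segments of the list of nodes.

Because $1-\sqrt{1-u_k}\le u_k$ and $1-u_k\ge1/2$, the integral in \eqref{eq:8} is at most
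\begin{equation}\label{eq:9}
2(\mu_I-\theta_I)^2T_k+2\theta_I^2\big\{u_k^2T_k+2(\xi_k-D_k)_+\big\}.
\end{equation}
Let $\mathcal F_k$ be generated by $V_1,\dots,V_k$ and the first $k-1$ passages at $I$. Then $\{\nu\ge k\}\in\mathcal F_k$, the pair $(T_k,G_{k+1})$ is independent of $\mathcal F_k$, and $\EE(\nu)=N\PP_f(I)\le\beta Nw_I$. From \eqref{eq:4} and \eqref{eq:5},
\[
\big|\EE(\eta_k-\xi_k\mid\mathcal F_k)-u_k\big|
=\Big|\frac{\lambda}{1+\gamma_I}-1-(1-u_k)\{\EE(T_k)-1\}\Big|\le C\kappa_I .
\]
Thus \eqref{eq:6} holds. Combining it with \eqref{eq:4} and \eqref{eq:9}, one finds that \eqref{eq:8} is at most $C\sum_I\mathcal E_I$. The outputs are functions of the passages, so Pinsker's inequality and Step~1 prove~(b) in this direction.

\emph{Step 4: From a sample to Gaussian observations.} Each input determines a descent, and hence a side at each node that it visits. For each such side, generate an independent driftless Brownian passage conditioned to have that side. Had the drift $\mu_I$ been used instead, these passages would be exactly those of the ideal scheme. By Lemma~\ref{lem:A}, \eqref{eq:2} and \eqref{eq:4}, the divergence between the two joint laws of inputs and passages is at most
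\begin{equation}\label{eq:10}
C\sum_IN'\PP_f(I)\mu_I^4\le CN\|\gamma\|_{4,0}^4 .
\end{equation}
One may therefore analyse the rest of the construction under the ideal scheme.

A path $\widetilde B_I$ on $[0,w_IN]$ is now assembled at each node. Put $c_k=w_I(V_k-\ell)/\lambda$ for $k\ge0$. The $k$th passage is declared available at time $c_k$ on the time axis of $\widetilde B_I$. Suppose that before round $k$, the path has been built up to time $e_k$, where $e_1=0$, and set $D_k=e_k-c_{k-1}$. In round $k$, proceed as follows.
\begin{itemize}
\item If the $k$th passage is not yet available, extend the path by an auxiliary driftless Brownian motion until it is.
\item Then append the $k$th passage, with time stretched by $1+u_k$ and space stretched by $\sqrt{1+u_k}$.
\end{itemize}
The path up to time $w_It$ involves only the inputs with index at most $\ell+\lambda t$. Defining the $t$th output from the increments of the $\widetilde B_I$, as in Step~1, thus ensures property~(a).

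One has $e_{k+1}=\max(e_k,c_k)+(1+u_k)T_k$. It follows that $D_1=w_I\ell/\lambda$ and
\[
D_{k+1}=(D_k-\xi_k)_++\eta_k,\qquad\xi_k=G_k/\lambda,\quad\eta_k=(1+u_k)T_k .
\]
The auxiliary piece in round $k$ has length $(\xi_k-D_k)_+$. The interval $[0,w_IN]$ is covered after at most $\nu=\min\{k:V_k>N'\}$ rounds, and $\EE(\nu)=1+N'\PP_f(I)$.

Let $\mathcal F_k$ now be generated by $V_1,\dots,V_{k-1}$ and the first $k-1$ passages at $I$. Then $\{\nu\ge k\}\in\mathcal F_k$, and $(T_k,G_k)$ is independent of $\mathcal F_k$. As before, \eqref{eq:4} and \eqref{eq:5} give $|\EE(\eta_k-\xi_k\mid\mathcal F_k)-u_k|\le C\kappa_I$, so \eqref{eq:6} holds again.

Condition on all passages and auxiliary variables at the nodes listed before $I$. These determine the $c_k$ and the paths assembled at those nodes. The process $\widetilde B_I$ is then a Brownian motion with a bounded nonanticipating drift $a$, equal to $\mu_I/\sqrt{1+u_k}$ on the $k$th stretched passage and to $0$ on the auxiliary pieces. By Girsanov's theorem, the expected divergence of its conditional law from that of a Brownian motion with drift $\theta_I$ is
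\begin{align*}
\frac12\,\EE\int_0^{w_IN}\{a(v)-\theta_I\}^2\,\rd v
&\le Nw_I(\mu_I-\theta_I)^2+\mu_I^2\,\EE\sum_{k=1}^{\nu}\big\{u_k^2(1+u_k)T_k+(\xi_k-D_k)_+\big\}\\
&\le C\mathcal E_I ,
\end{align*}
where \eqref{eq:4} and \eqref{eq:6} were used in the last step. By the chain rule and the convexity of the divergence, the joint law of the $\widetilde B_I$ has divergence at most $C\sum_I\mathcal E_I$ from that of the $B_I$. In view of \eqref{eq:3} and \eqref{eq:10}, Pinsker's inequality and the triangle inequality yield~(b).
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:2} and~\ref{prop:3}]
The two results are proved together, and the argument is the same in both directions. Constants may depend on $b$ and, for Proposition~\ref{prop:3}, on $s$ and $M$. Set
\[
m(n)=d+1\quad\text{or}\quad m(n)=\lceil n^{1/(2s+1)}\rceil,
\]
respectively, and put $\ell(n)=\lceil\sqrt{n\,m(n)}\,\rceil$. It suffices to construct $n$-causal kernels with error at most $Cm(n)/\sqrt n$. One may assume that $m(n)/\sqrt n$ is below a small constant, as the claim is otherwise trivial. Given that $m(2n)\le2m(n)$, the ratios $\ell(2^kn)/(2^kn)$ are then small for all $k\ge0$.

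The densities in $\Theta$ lie between $b$ and $1/b$, or between $b$ and $1+M$. Hence Proposition~\ref{prop:1} applies to all $f,f_0\in\Theta$ with a common value of $\beta$.

\emph{Step 1: One block.} Write $m=m(n)$ and $\ell=\ell(n)$. Suppose that $N\in[n/3,n]$ and that $\lambda\in[1/2,1]$ satisfies $1-\lambda\le C\ell/n$. Then $N(1-\lambda)^2\le Cm$ and $N/(\ell^2w_I)\le1/(mw_I)$.

For the urn, $w_I\ge b/m$ at every node. The sum in \eqref{eq:1} is thus at most $Cm\sum_Iw_I\theta_I^2=Cm\|\gamma\|_{2,0}^2$.

For densities on $[0,1]$, a node of depth $j$ has $w_I\ge b2^{-j}$, so the same bound holds for the nodes with $2^j\le m$. Moreover, $|\theta_I|$ is at most the oscillation of $\gamma$ on $I$, which is at most $C2^{-js}$. As $s>1/2$, the remaining nodes contribute at most
\[
C\sum_{j:\,2^j>m}2^{j(1-2s)}\ln(2+C2^j/m)\le Cm^{1-2s}\le Cm^2/n .
\]

In both cases, \eqref{eq:1} is therefore at most
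\[
C\big(n\|f-f_0\|_4^4+m\|f-f_0\|_4^2+m^2/n\big).
\]
Now take for $f_0$ the estimator of Lemma~\ref{lem:C} in Appendix~B, computed from at least $n/3$ observations of either kind that are independent of the inputs of the block. Averaging over $f_0$ shows that
\begin{equation}\label{eq:11}
\text{the expected total variation error of the block is at most }Cm(n)/\sqrt n .
\end{equation}

\emph{Step 2: The first $n$ outputs.} Split the first $n-\ell(n)$ inputs into two blocks as evenly as possible, and do the same with the $n$ outputs to be produced. Each of the two pairs of blocks meets the conditions of Step~1.

Apply Proposition~\ref{prop:1} to the first input block, with $f_0$ estimated from the second input block. By \eqref{eq:11}, the joint law of the first output block and the second input block is within $Cm(n)/\sqrt n$ of the product of their intended laws. Next, apply Proposition~\ref{prop:1} to the second input block, with $f_0$ estimated from the first output block. A second use of \eqref{eq:11} shows that the first $n$ outputs have the desired law, up to an error $Cm(n)/\sqrt n$.

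\emph{Step 3: The later outputs.} For $k\ge0$, put $n_k=2^kn$ and $\ell_k=\ell(n_k)$. Produce outputs $n_k+1,\dots,n_{k+1}$ from inputs $n_k-\ell_k+1,\dots,n_{k+1}-\ell_{k+1}$ by Proposition~\ref{prop:1}, with $f_0$ estimated from the first $n_k$ outputs and with
\[
N=n_k,\qquad\ell=\ell_k,\qquad N'=n_k+\ell_k-\ell_{k+1},\qquad\lambda=1-\ell_{k+1}/n_k .
\]
As $\ell_{k+1}\le2\ell_k$, the conditions of Step~1 hold with $n_k$ in place of $n$. By property~(a), output $n_k+t$ uses only inputs with index at most $n_k-\ell_k+\ell_k+t=n_k+t$. The resulting kernel is thus $n$-causal.

Each block of inputs is independent of all earlier outputs. The total variation error after any finite number of blocks is therefore at most the error of Step~2 plus the sum of the conditional errors of the later blocks, each averaged under the \emph{intended} law of the earlier outputs. By \eqref{eq:11}, it is at most
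\[
C\sum_{k\ge0}\frac{m(n_k)}{\sqrt{n_k}}\le C\,\frac{m(n)}{\sqrt n},
\]
the series being dominated by a geometric one because $s>1/2$. The total variation distance between the laws of two sequences is the supremum of the distances between their finite-dimensional marginals, so the same bound holds for the infinite sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Apply the given procedure to the output of the $n$-causal kernel constructed above. For $t\ge n$, the resulting decision at time $t$ depends only on the first $t$ inputs and on independent randomization. A measurable map cannot increase the total variation distance, which proves the first assertion. For (i), let the decision at time $t$ record whether sampling has stopped and, if so, the terminal decision. For (ii), let it be the confidence set.

With $J$ populations, apply independent copies of the kernel to the $J$ sequences. The joint law of the simulated sequences is within $J\varepsilon_n$ of the intended one. Once $n$ observations have been taken from a population, each further simulated observation from it requires one further actual observation. Any allocation rule can thus be run on the simulated data.
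\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
Let $n=\lfloor br(d+1)/2\rfloor$. If $n=0$, then $r<1/b$ and the bound is trivial. Otherwise, $n\ge br(d+1)/4$ and $np_0\le r/2$. By Chebyshev's inequality for the number of appearances of colour $0$ in $n$ draws, the event $\{\tau<n\}$ has probability at most $2/r$. Applying Corollary~\ref{cor:1}(i) to the pair $(\max(\tau,n),\bb K)$ gives a total error of at most $2/r+C_bd/\sqrt n$, which is of the stated order.
\end{proof}

\section*{Appendix B: Auxiliary estimates}

The first lemma collects the facts about Brownian passages that were used in the proof of Proposition~\ref{prop:1}.

\begin{lemma}\label{lem:A}
Let $\pi\in[1/\beta,1-1/\beta]$, $\alpha^+=\sqrt{(1-\pi)/\pi}$ and $\alpha^-=-1/\alpha^+$. Let $T$ be the exit time from $(\alpha^-,\alpha^+)$ of a Brownian motion started at $0$ with drift $\mu$, and let $\Pi(\mu)$ be the probability that it exits at $\alpha^+$.
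\begin{itemize}
\item[(i)] The map $\Pi$ is an increasing bijection from $\R$ onto $(0,1)$, whose limits at $\pm\infty$ are uniform in $\pi$, and $\Pi(\mu)=\pi+\sqrt{\pi(1-\pi)}\,\mu\,\EE_\mu(T)$.
\item[(ii)] For $|\mu|\le\mu_0$, one has $\EE_\mu(T^3)\le C$, $\EE_\mu(T)\ge1/C$ and $|\EE_\mu(T)-1|\le C|\mu|$, where $C$ depends only on $\beta$ and $\mu_0$.
\item[(iii)] Conditionally on either side, the divergence of the law of the driftless passage from that of the passage with drift $\mu$ is at most $C\mu^4$, where $C$ depends only on $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
The first claims in (i) follow from the scale function formula
\[
\Pi(\mu)=\int_{\alpha^-}^0e^{-2\mu x}\,\rd x\Big/\int_{\alpha^-}^{\alpha^+}e^{-2\mu x}\,\rd x .
\]
The last one is Wald's identity, $\alpha^+\Pi(\mu)+\alpha^-\{1-\Pi(\mu)\}=\mu\EE_\mu(T)$.

In the absence of drift, $\EE_0(T)=-\alpha^+\alpha^-=1$, and each moment of $T$ is bounded in terms of $\beta$. If $S\in\{\alpha^-,\alpha^+\}$ is the exit point, the law of the passage with drift $\mu$ has density $\exp(\mu S-\mu^2T/2)$ with respect to the driftless law. For $|\mu|\le\mu_0$, this density is at most $C$, is at least $e^{-CT}/C$, and differs from $1$ by at most $C|\mu|(1+T)$. This gives (ii).

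Given the side, the density is proportional to $e^{-\epsilon T}$, where $\epsilon=\mu^2/2$. The divergence in (iii) thus equals
\[
\epsilon\,\EE_0(T\mid S)+\ln\EE_0(e^{-\epsilon T}\mid S)\le\epsilon^2\,\EE_0(T^2\mid S)/2\le\beta\mu^4\,\EE_0(T^2)/8 .\qedhere
\]
\end{proof}

The next lemma bounds the total cost of keeping a reserve positive. It is the source of \eqref{eq:6}. The control does not use the value of $\kappa$, which depends on the unknown density in the application.

\begin{lemma}\label{lem:B}
For each $C_0\ge1$, there exist $H\ge1$ and $C<\infty$, depending only on $C_0$, such that the following holds with $u(x)=H/\{2(H+x)\}$. Let $(\mathcal F_k)_{k\ge1}$ be a filtration, and let $D_1$ be $\mathcal F_1$-measurable with $D_1\ge D$ for a constant $D\ge0$. Suppose that
\[
D_{k+1}=(D_k-\xi_k)_++\eta_k,\qquad u_k=u(D_k),
\]
where $\xi_k,\eta_k\ge0$ are $\mathcal F_{k+1}$-measurable and, for a constant $\kappa\ge0$,
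\[
\EE(\xi_k^3+\eta_k^3\mid\mathcal F_k)\le C_0,\qquad\big|\EE(\eta_k-\xi_k\mid\mathcal F_k)-u_k\big|\le\kappa .
\]
If $\nu$ is a nonnegative random integer such that $\{\nu\ge k\}\in\mathcal F_k$ for all $k$ and $\EE(\nu)\le L$, then
\[
\EE\sum_{k=1}^{\nu}\big\{u_k^2+(\xi_k-D_k)_+\big\}\le C\Big[L\kappa^2+\ln\Big\{2+\frac{L}{(1+D)^2}\Big\}\Big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
By monotone convergence, one may assume that $\nu$ is bounded. Put $R_k=H+D_k$ and $\zeta_k=\eta_k-\xi_k$, so that
\[
R_{k+1}=R_k+\zeta_k+(\xi_k-D_k)_+\ge\max(R_k+\zeta_k,1).
\]
One then has
\[
\ln\frac{R_{k+1}}{R_k}\ge\frac{\zeta_k}{R_k}-\frac{\zeta_k^2+8|\zeta_k|^3}{R_k^2}.
\]
Indeed, if $\zeta_k\ge-R_k/2$, this follows from $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Otherwise, the left-hand side is at least $-\ln R_k\ge-R_k\ge-8|\zeta_k|^3/R_k^2$.

Take conditional expectations and use $\kappa/R_k\le\kappa^2+R_k^{-2}$. For a constant $C_1$ that depends only on $C_0$, one obtains
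\[
\EE\{\ln(R_{k+1}/R_k)\mid\mathcal F_k\}\ge(H/2-C_1-1)R_k^{-2}-\kappa^2 .
\]
Choose $H=2C_1+4$ and set $\Sigma=\EE\sum_{k\le\nu}R_k^{-2}$, which is finite. Summing over $k\le\nu$ and applying Jensen's inequality, one finds
\begin{equation}\label{eq:12}
\Sigma\le L\kappa^2+\ln\EE(R_{\nu+1}/R_1).
\end{equation}

Next, $(\xi_k-D_k)_+\le(1+\xi_k)^3/(1+D_k)^2$ and $R_k\le H(1+D_k)$. Hence
\begin{equation}\label{eq:13}
\EE\{u_k^2+(\xi_k-D_k)_+\mid\mathcal F_k\}\le CR_k^{-2},
\end{equation}
and so $\EE(R_{k+1}-R_k\mid\mathcal F_k)\le\kappa+C/R_k$. Given that $R_1$ is $\mathcal F_1$-measurable and at least $1+D$, the Cauchy--Schwarz inequality yields
\[
\EE\Big(\frac{R_{\nu+1}}{R_1}\Big)\le1+\frac{L\kappa+C\sqrt{L\Sigma}}{1+D}
\le\Big(1+\frac{C\sqrt L}{1+D}\Big)\big(1+\kappa\sqrt L+\sqrt\Sigma\big).
\]
The logarithm of the last factor is at most $\kappa\sqrt L+\sqrt\Sigma\le1+L\kappa^2/2+\Sigma/2$. Substitution into \eqref{eq:12} gives
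\[
\Sigma\le3L\kappa^2+2+2\ln\{1+C\sqrt L/(1+D)\},
\]
and the lemma follows from \eqref{eq:13}.
\end{proof}

The last lemma supplies the reference densities used in \eqref{eq:11}.

\begin{lemma}\label{lem:C}
In the setting of Proposition~\ref{prop:2} or~\ref{prop:3}, suppose that $m=m(n)\le n$. From $N\ge n/3$ independent observations with law $\PP_f$, or with law $\QQ_f$, one can construct an estimator $\hat f$ taking finitely many values in $\Theta$ such that
\[
\sup_{f\in\Theta}\EE\|\hat f-f\|_4^4\le C(m/n)^2 ,
\]
where $C$ depends only on $b$, or on $s,M,b$, respectively.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:C}]
Divide $\mathcal X$ into $m$ cells of equal measure, which are singletons for the urn and intervals otherwise. On each cell, the oscillations of $f$ and $\sqrt f$ are zero in the first case, and at most $Cm^{-s}\le C\sqrt{m/n}$ in the second.

Under $\PP_f^N$, let $\tilde f$ be the histogram. By the formula for the fourth central moment of a binomial variable, its value on each cell has fourth central moment at most $C\{(m/N)^2+(m/N)^3\}$.

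Under $\QQ_f^N$, the statistic $m\sum_{t\le N}Z_t(\ind_J)/(2N)$ is normal with variance $m/(4N)$, and its mean is the average of $\sqrt f$ on the cell $J$. Truncate it to $[0,\sup_{f\in\Theta}\|f\|_\infty^{1/2}]$ and square the result to define $\tilde f$ on $J$.

In both cases, $\EE\|\tilde f-f\|_4^4\le C(m/n)^2$. The set $\Theta$ is totally bounded in $L^4$, by the Arzel\`a--Ascoli theorem in the case of Proposition~\ref{prop:3}. Let $\hat f$ be the point nearest to $\tilde f$ in a finite $\sqrt{m/n}$-net of $\Theta$. Then $\|\hat f-f\|_4\le2\|\tilde f-f\|_4+\sqrt{m/n}$, which gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adusumilli} K.~Adusumilli. Optimal tests following sequential experiments. arXiv:2305.00403, 2023.

\bibitem{BCLZ} L.\,D.~Brown, A.\,V.~Carter, M.\,G.~Low and C.-H.~Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32 (2004), 2074--2097.

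\bibitem{BZ} L.\,D.~Brown and C.-H.~Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is $1/2$. \emph{Ann. Statist.} 26 (1998), 279--287.

\bibitem{Carter} A.\,V.~Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} 30 (2002), 708--730.

\bibitem{GO} C.~Genest and F.~Ouimet. Asymptotic comparison of negative multinomial and multivariate normal experiments. arXiv:2308.03100, 2023.

\bibitem{GN} I.\,G.~Grama and M.\,H.~Neumann. Asymptotic equivalence of nonparametric autoregression and nonparametric regression. \emph{Ann. Statist.} 34 (2006), 1701--1732.

\bibitem{Greenshtein} E.~Greenshtein. Comparison of sequential experiments. \emph{Ann. Statist.} 24 (1996), 436--448.

\bibitem{HP} K.~Hirano and J.\,R.~Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117, 2023.

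\bibitem{Lamperti} J.~Lamperti. Criteria for the recurrence or transience of stochastic process.~I. \emph{J. Math. Anal. Appl.} 1 (1960), 314--330.

\bibitem{LeCam} L.~Le\,Cam. A reduction theorem for certain sequential experiments.~II. \emph{Ann. Statist.} 7 (1979), 847--859.

\bibitem{LiLiu} Z.~Li and T.~Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

\bibitem{Lindley} D.\,V.~Lindley. The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.} 48 (1952), 277--289.

\bibitem{Nussbaum} M.~Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24 (1996), 2399--2430.

\bibitem{Ouimet} F.~Ouimet. A precise local limit theorem for the multinomial distribution and some applications. \emph{J. Statist. Plann. Inference} 215 (2021), 218--233.

\bibitem{RSH} K.~Ray and J.~Schmidt-Hieber. The Le\,Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1 (2018), 101--170.

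\end{thebibliography}

\end{document}
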